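# On the sharpness of Sudakov's and Dudley's inequalities at many scales

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the way in which the Euclidean covering numbers of a symmetric convex body, taken at different scales, add up to its mean width. We show that they add up like the lengths of the terms of a Rademacher series in the dual space.

Let $K\subset\mathbb R^n$ be a symmetric convex body, and let $X=(\mathbb R^n,\|\cdot\|)$ be the space whose unit ball is the polar $K^0$. Put $\ell(K^0)=\mathbb E\|g\|$, where $g$ is a standard Gaussian vector. Let $e_k(K)$ be the Euclidean entropy numbers of $K$, and let $\sigma_j=2^{j/2}e_{2^j}(K)$ for $j\ge0$. The inequalities of Sudakov and Dudley say that

$$c\,\max_j\sigma_j\le \ell(K^0)\le C\sum_j\sigma_j. \tag{1.1}$$

Litvak, Milman, Pajor and Tomczak-Jaegermann [LMPT] studied bodies for which Sudakov's inequality is essentially sharp at one given radius, and drew conclusions about their sections and random projections. Even the Euclidean ball has such a radius. We ask *at how many radii the inequality can be sharp, and what $K$ must look like if there are many.*

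The answer rests on the following two facts. For every symmetric convex body $K$ there are vectors $y_j$, $z_j$ with $\|y_j\|=\|z_j\|=\sigma_j$ such that

$$\max_{\pm}\Big\|\sum_j\pm y_j\Big\|\le C\,\ell(K^0)\qquad\text{and}\qquad \ell(K^0)\le C\,\mathbb E\Big\|\sum_j r_jz_j\Big\|. \tag{1.2}$$

Here the $r_j$ are independent random signs and $C$ is an absolute constant. The two halves of (1.1) follow from (1.2) by the triangle inequality.

After the preliminaries of Section 2, we prove the first inequality of (1.2) in Section 3 and the second in Section 4. In Section 5 we deduce that, for $1\le p\le2\le q<\infty$,

$$\frac{c}{C_q(X)}\Big(\sum_j\sigma_j^q\Big)^{1/q}\le\ell(K^0)\le C\,T_p(X)\Big(\sum_j\sigma_j^p\Big)^{1/p}, \tag{1.3}$$

where $T_p(X)$ and $C_q(X)$ are the type and cotype constants. We also answer our question there. If Sudakov's inequality is sharp up to a fixed factor at $L$ dyadic radii, then some projection of $K$, of rank at least proportional to $L$, lies at bounded Banach–Mazur distance from a cross-polytope. Similarly, sharpness of Dudley's inequality forces a projection at bounded distance from a cube, of rank at least proportional to $\sum\sigma_j/\max\sigma_j$. The orders of both ranks, and the exponents in (1.3), are best possible. Section 6 shows that the first inequality of (1.2) has an analogue for the $k$-diameters of skeletons of $K$ with at most $2^k$ vertices, but not for the $k$-diameters of $K$ itself.

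The closest earlier result we know is Talagrand's improvement of Dudley's bound for uniformly convex bodies ([T], Section 4.1), reproved and extended by van Handel [vH]. For the Euclidean metric it gives the upper bound of (1.3) when $X$ is $p$-smooth, which is a stronger hypothesis than type $p$ (see [J]). Those results also apply to other metrics, which we do not treat. The case $q=2$ of (1.3), and the upper bound with a constant depending also on the $K$-convexity constant, are within reach of the methods of Milman and Pisier ([P], Chapters 9 and 10). Recent descriptions of the Gaussian width and related quantities by local widths, metric projections and intrinsic volumes appear in [Mo] and [PZ]. We know of no earlier form of (1.2), or of the lower bound in (1.3) for general spaces of cotype $q>2$.

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and for cardinality, $B_2^n$ for the Euclidean unit ball, $\gamma$ for the standard Gaussian measure, and $d$ for the Banach–Mazur distance. The letters $c,C,C_0,\dots$ denote positive absolute constants.

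Throughout, $K\subset\mathbb R^n$ is a compact symmetric convex body with gauge $\|\cdot\|_K$, and

$$\|z\|=\max_{x\in K}\langle x,z\rangle,\qquad \ell=\ell(K^0)=\mathbb E\|g\|,\qquad R=\max_{x\in K}|x|.$$

Let $N(K,tB_2^n)$ be the least number of Euclidean balls of radius $t$ that cover $K$, and set

$$e_k=e_k(K)=\min\{t: N(K,tB_2^n)\le2^{k-1}\},\qquad \sigma_j=2^{j/2}e_{2^j}.$$

In particular $\sigma_0=R$. Comparison of volumes gives $e_k\le6R\,2^{-k/n}$. Using this for $k\ge n^2$, we get

$$\sum_j\sigma_j\le C\ln(2n)\,\max_j\sigma_j<\infty. \tag{2.1}$$

A set is *$t$-separated* if its points are at mutual distances greater than $t$. The constants $T_p(X)$ and $C_q(X)$ are the best ones for which, for all finite sequences in $X$,

$$C_q(X)^{-1}\Big(\sum\|x_i\|^q\Big)^{1/q}\le\mathbb E\Big\|\sum r_ix_i\Big\|\le T_p(X)\Big(\sum\|x_i\|^p\Big)^{1/p}.$$

We use the Gaussian isoperimetric, concentration and Poincaré inequalities in their standard forms. The last of these gives the second estimate in

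$$R\le\sqrt{\pi/2}\;\ell,\qquad \mathbb E\|g\|^2\le\ell^2+R^2\le3\ell^2. \tag{2.2}$$

The main tool of Section 3 is the extension of Royen's correlation inequality due to Nakamura and Tsuji ([NT], Theorem 1.1).

**Theorem 2.1** *If $D_1,D_2\subset\mathbb R^n$ are convex and $\int_{D_i}z\,d\gamma(z)=0$ for $i=1,2$, then $\gamma(D_1\cap D_2)\ge\gamma(D_1)\gamma(D_2)$.*

We also need the functional Santaló inequality, proved for even functions by Ball (see [AKM]), and Strassen's coupling theorem ([D], Section 11.6).

**Theorem 2.2** *Let $\varphi$ be an even convex function on $\mathbb R^n$ with $0<\int e^{-\varphi}<\infty$, and let $\varphi^*$ be its Legendre transform. Then $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^n$.*

**Theorem 2.3** *Let $\mu,\nu$ be probability measures on $\mathbb R^n$ such that $\mu(A)\le\nu(A+\rho B_2^n)+\delta$ for all closed sets $A$. Then there are random vectors $U\sim\mu$ and $V\sim\nu$ with $\mathbb P(|U-V|>\rho)\le\delta$.*

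The last two results are needed only for applications. The first is Elton's theorem, in the form obtained by Mendelson and Vershynin [MV].

**Theorem 2.4** *Let $v_1,\dots,v_M$ lie in the unit ball of a normed space, and assume $\mathbb E\|\sum r_iv_i\|\ge\delta M$. Then there is a set $I$ with $|I|\ge c\delta^2M$ such that $\|\sum_{i\in I}a_iv_i\|\ge c\delta\sum_{i\in I}|a_i|$ for all real $a_i$.*

For a compact symmetric convex set $T$, the *$k$-diameter* $c_{k+1}(T)$ is the least circumradius of a section of $T$ by a subspace of codimension $k$. We put $c_{k+1}(T)=0$ for $k\ge n$. The following is the low $M^*$-estimate ([PT], [Go]; see Theorem 2.1 of [LMPT]), applied in the span of $T$.

**Theorem 2.5** *If $k\ge1$ and $0<\rho<c_{k+1}(T)$, then*

$$\mathbb E\max_{x\in T\cap\rho B_2^n}\langle x,g\rangle\ge\tfrac34\,\rho\sqrt k.$$

## 3 Sudakov's inequality at all scales at once

**Theorem 3.1** *For every symmetric convex body $K\subset\mathbb R^n$ there are vectors $y_j$, $j\ge0$, such that $\|y_j\|=\sigma_j$ and*

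$$\max_\pm\Big\|\sum_j\pm y_j\Big\|=\max_{x\in K}\sum_j|\langle x,y_j\rangle|\le165\,\ell(K^0).$$

We shall inscribe a parallelepiped in a multiple of $K^0$ one edge at a time, following the pattern of the cube lemma of Hilbert and Szemerédi. The first ingredient is a Gaussian analogue of the Milman–Pajor estimate [MP] for the symmetric part of a convex body. No dilation occurs in it, and this allows us to iterate it indefinitely.

**Lemma 3.2** *Let $D$ be a compact convex set with $\gamma(D)>0$. Then there are a point $y\in D$ and a symmetric convex body $A$ such that $y+A\subset D$ and $\gamma(A)\ge\gamma(D)^2$.*

**Proof:** The function $y\mapsto\gamma(D-y)$ is smooth and vanishes at infinity. Its gradient is $\int_{D-y}z\,d\gamma(z)$. At a point $y$ where it is maximal, Theorem 2.1 therefore applies to $D-y$ and $y-D$. The set $A=(D-y)\cap(y-D)$ satisfies $\gamma(A)\ge\gamma(D-y)^2\ge\gamma(D)^2$. It is symmetric, convex and non-empty, so it contains $0$. Hence $y\in D$. □

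**Proposition 3.3** *For each $j\ge5$, writing $k=2^j$, let $a_j\ge0$ and let $S_j\subset K$ be a non-empty set of at most $2^{k-1}$ points such that*

$$\gamma\Big\{z:\max_{s\in S_j}|\langle s,z\rangle|<a_j\Big\}\le2^{-k/8}. \tag{3.1}$$

*Then there are vectors $y_j$, $j\ge5$, with $\|y_j\|=a_j$ and $\sum_{j\ge5}|\langle x,y_j\rangle|\le10\,\ell$ for every $x\in K$.*

**Proof:** Put $A_0=\dots=A_4=2\ell K^0$. These sets have Gaussian measure at least $1/2$, by Markov's inequality. For $j\ge5$ we construct symmetric convex bodies $A_j$ and vectors $y_j$ with $\|y_j\|=a_j$ such that

$$\gamma(A_j)\ge2^{-3\cdot2^j}\qquad\text{and}\qquad A_j+[-y_j,y_j]\subset A_{j-5}. \tag{3.2}$$

Let $k=2^j\ge32$. By induction, $\gamma(A_{j-5})\ge2^{-3k/32}\ge2\cdot2^{-k/8}$. By (3.1), the half-spaces $\{z:\pm\langle s,z\rangle\ge a_j\}$, $s\in S_j$, cover a part of $A_{j-5}$ of measure at least $2^{-k/8}$. There are at most $2^k$ of them. So one of them meets $A_{j-5}$ in a compact convex set $D$ with $\gamma(D)\ge2^{-9k/8}$.

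Lemma 3.2 gives $y\in D$ and a symmetric convex body $A_j$ with $y+A_j\subset A_{j-5}$ and $\gamma(A_j)\ge2^{-3k}$. By symmetry and convexity, $A_j+[-y,y]\subset A_{j-5}$. Since $y\in D$ and $\pm S_j\subset K$, we have $\|y\|\ge a_j$. Choosing $y_j\in[0,y]$ of norm $a_j$, we obtain (3.2).

By (3.2), every finite sum of segments $[-y_j,y_j]$ with indices in one residue class modulo $5$ lies in $2\ell K^0$. Adding the five classes gives the result. □

To verify (3.1) we use a small ball form of Sudakov's inequality. Estimates of this kind are known (see [KL], [LO]). We include a proof of the version needed here.

**Lemma 3.4** *Let $S\subset\mathbb R^n$ be a $t$-separated set of $N\ge2$ points. Then*

$$\gamma\Big\{z:\max_{s\in S}|\langle s,z\rangle|\le\tfrac16\,t\sqrt{\ln N}\Big\}\le\frac2{\sqrt N}.$$

**Proof:** Denote the set in question by $V$. Let $\lambda=\sqrt{8\ln N}/t$, and let $T$ be the absolute convex hull of $\lambda S$. The function $\varphi(z)=|z|^2/2+\max_{x\in T}\langle x,z\rangle$ has Legendre transform $\varphi^*(w)=\operatorname{dist}(w,T)^2/2$. Since $\sqrt8/6<1/2$,

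$$(2\pi)^{-n/2}\int e^{-\varphi}\ge\gamma(V)/\sqrt N.$$

Now consider the Voronoi cells of the set $\lambda S$. On the cell of $\lambda s$ we have $\varphi^*(w)\le|w-\lambda s|^2/2$. The probability that $\lambda s+g$ lies outside this cell is at most $\frac N2e^{-\lambda^2t^2/8}=\frac12$. Summing over the cells gives $(2\pi)^{-n/2}\int e^{-\varphi^*}\ge N/2$. The lemma follows from Theorem 2.2. □

**Proof of Theorem 3.1:** Let $j\ge5$, $k=2^j$ and $t=e_k/2$. A maximal $t$-separated subset of $K$ is a $t$-net, so it has more than $2^{k-1}$ points. Let $S_j$ consist of $2^{k-1}$ of them. For $k\ge32$ we have

$$\tfrac16\,t\sqrt{(k-1)\ln2}\ge\sigma_j/15\qquad\text{and}\qquad 2^{(3-k)/2}\le2^{-k/8}.$$

Thus Lemma 3.4 gives (3.1) with $a_j=\sigma_j/15$. Take the vectors of Proposition 3.3 and multiply them by $15$. For $j\le4$ take any vectors of norm $\sigma_j$. By (2.2) these contribute at most $R\sum_{j\le4}2^{j/2}\le15\,\ell$. □

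## 4 Improving Dudley's inequality

**Theorem 4.1** *For every symmetric convex body $K\subset\mathbb R^n$ there are vectors $z_j$, $j\ge0$, such that $\|z_j\|=\sigma_j$ and*

$$\ell(K^0)\le C\,\mathbb E\Big\|\sum_jr_jz_j\Big\|.$$

We shall confine the point at which $\langle x,g\rangle$ is maximal to smaller and smaller pieces of $K$. Each step loses some width, and we recover the loss by averaging two pieces and adding one Rademacher term that separates them. Localization and averaging also underlie Talagrand's treatment of uniformly convex bodies [T]. Penalizing a distance is an idea from [vH], and optimizing over couplings with a Gaussian vector goes back to Fernique.

We first estimate the cost of making a Gaussian vector independent of a finite amount of information.

**Lemma 4.2** *Let $G$ be a standard Gaussian vector, and let $W$ be a random element on the same probability space taking at most $N$ values, $N\ge2$. On an extension of this space there is a standard Gaussian vector $G'$, independent of $W$, such that every random vector $U$ with values in $2K$ satisfies*

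$$\mathbb E\langle U,G-G'\rangle\le4\sqrt{\ln N}\;\mathbb E|U|+10\,\ell/\sqrt N.$$

**Proof:** Put $\rho=4\sqrt{\ln N}\ge\sqrt{6\ln N}+\sqrt{2\ln N}$. Let $w$ be a value with $\mathbb P(W=w)\ge N^{-2}$, and let $\mu_w$ be the law of $G$ given $W=w$. If $A$ is closed and $\mu_w(A)>1/N$, then $\gamma(A)\ge N^{-3}$. By isoperimetry, $\gamma(A+\rho B_2^n)\ge1-1/N$. So Theorem 2.3 applies to $\mu_w$ and $\gamma$ with $\delta=1/N$.

Use these couplings to define $G'$ on the events $\{W=w\}$. On the remaining event, which has probability at most $1/N$, let $G'$ be an independent Gaussian vector. Then $G'$ has law $\gamma$ given each value of $W$, and $\mathbb P(|G-G'|>\rho)\le2/N$.

Where $|G-G'|\le\rho$, we have $\langle U,G-G'\rangle\le\rho|U|$. Elsewhere we use $\langle U,G-G'\rangle\le2\|G\|+2\|G'\|$. By (2.2) and the Cauchy–Schwarz inequality, this part contributes at most $4\sqrt3\,\ell\sqrt{2/N}\le10\,\ell/\sqrt N$. □

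Let $f:\mathbb R^n\to[0,\infty)$. An *$f$-triple* $(\xi,b,G)$ consists of a random vector $\xi\in K$, a bounded real random variable $b$ and a standard Gaussian vector $G$, defined on a common probability space, such that almost surely

$$\langle\xi,z\rangle+b\le f(z)\quad\text{for all }z\in\mathbb R^n.$$

For an integer $m\ge0$ put

$$\Psi_m(f)=\sup\ \mathbb E\Big(\langle\xi,G\rangle+b-15\cdot2^{m/2}|\xi-a|\Big),$$

where the supremum is over all $f$-triples and all points $a\in K$. The triple $(0,0,G)$ shows that $\Psi_m(f)\ge0$. For any triple we have $b\le f(0)$ and

$$\mathbb E\langle\xi,G\rangle=\mathbb E\langle\xi-a,G\rangle\le\big(2Rn\,\mathbb E|\xi-a|\big)^{1/2}.$$

Maximizing over the value of $\mathbb E|\xi-a|$, we get

$$\Psi_m(f)\le f(0)+nR\,2^{-m/2}. \tag{4.1}$$

For $y\in\mathbb R^n$ write $f_y(z)=\frac12\big(f(z+y)+f(z-y)\big)$.

**Lemma 4.3** *There is an absolute constant $C_0$ with the following property. For every $f:\mathbb R^n\to[0,\infty)$ and every integer $m\ge0$ there are an integer $j>m$ and a vector $y$ such that*

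$$\|y\|=C_0\,\sigma_{j-1}\qquad\text{and}\qquad\Psi_j(f_y)\ge\Psi_m(f)-C_0\,2^{-m}\ell.$$

**Proof:** Fix an $f$-triple $(\xi,b,G)$ and a point $a\in K$ which attain $\Psi_m(f)$ to within $2^{-m}\ell$. Let $N_i=2^{2^i}$ and

$$d_i=\min\big\{\mathbb E\operatorname{dist}(\xi,F):F\subset\mathbb R^n,\ 1\le|F|\le N_i\big\}.$$

The nearest point map onto $K$ is a contraction, so the minimum is attained at some $F_i\subset K$. Since $d_i\le e_{2^i}$, we have $2^{i/4}d_i\to0$. Choose $j>m$ maximizing $2^{i/4}d_i$ over $i>m$. Then

$$2^{i/2}d_i\le2^{(i-j)/4}\,2^{j/2}d_j\quad(i>m),\qquad\text{and in particular}\quad d_{j+8}\le d_j/4. \tag{4.2}$$

Let $Q_m=a$. For $i>m$ let $Q_i$ be a point of $F_i$ nearest to $\xi$, and put $W=Q_{j+8}$.

*Step 1: the cost of conditioning on $W$.* For $m<i\le j+8$, the vector $U=Q_i-Q_{i-1}$ lies in $2K$ and takes at most $N_i^2$ values. Also $\mathbb E|U|\le2\,\mathbb E|\xi-Q_{i-1}|$. Apply Lemma 4.2 with $U$ itself as the finitely valued element. A Gaussian vector independent of $U$ is uncorrelated with it, so

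$$\mathbb E\langle Q_i-Q_{i-1},G\rangle\le15\cdot2^{(i-1)/2}\,\mathbb E|\xi-Q_{i-1}|+10\,\ell/N_i.$$

Next apply the lemma to $W$, with $N=N_{j+8}^2$ and $U=\xi-W$. We obtain a standard Gaussian vector $G'$, independent of $W$, such that

$$\mathbb E\langle\xi-W,G\rangle\le\mathbb E\langle\xi,G'\rangle+5\cdot2^{(j+8)/2}d_{j+8}+10\,\ell/N_{j+8}.$$

Add these inequalities, and use $\mathbb E\langle a,G\rangle=0$ and (4.2). This gives

$$\mathbb E\langle\xi,G\rangle\le\mathbb E\langle\xi,G'\rangle+15\cdot2^{m/2}\,\mathbb E|\xi-a|+C\,2^{j/2}d_j+C\,2^{-m}\ell.$$

For each value $w$ of $W$ of positive probability, put

$$\alpha(w)=\mathbb E\Big(\langle\xi,G'\rangle+b-15\cdot2^{j/2}|\xi-w|\ \Big|\ W=w\Big).$$

Since $\mathbb E|\xi-W|\le d_j$, we conclude that

$$\mathbb E\,\alpha(W)\ge\Psi_m(f)-C_1\,2^{j/2}d_j-C_1\,2^{-m}\ell. \tag{4.3}$$

*Step 2: the conditional means are far apart in the norm of $K$.* Let $Z(w)=\mathbb E(\xi\mid W=w)\in K$ and $\bar\xi=\mathbb E\xi$. Let $W'$ be an independent copy of $W$. By Jensen's inequality,

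$$\Delta:=\mathbb E\|Z(W)-Z(W')\|_K\ge\mathbb E\|Z(W)-\bar\xi\|_K,$$

and also $\mathbb E|\xi-Z(W)|\le2\,\mathbb E|\xi-W|=2d_{j+8}\le d_j/2$.

Put $M=N_{j-1}$ and $t=e_{2^{j-1}}$. Let $S$ be a $t$-net for $K$ with at most $M/2$ points. The set

$$F=\{\bar\xi+(l/M)\,s:\ s\in S,\ l=1,\dots,2M\}$$

has at most $M^2=N_j$ points. Given $x\in K$, let $l$ be the least positive integer with $x-\bar\xi\in(l/M)K$. Then $l\le2M$, and

$$\operatorname{dist}(x,F)\le(l/M)\,t\le\big(\|x-\bar\xi\|_K+1/M\big)\,t.$$

Taking $x=Z(W)$, we obtain $d_j\le\mathbb E\operatorname{dist}(\xi,F)\le d_j/2+t\Delta+R/M$. The sequence $2^{3j/2}/N_{j-1}$ is bounded and $j>m$. Hence, by (2.2),

$$2^{j/2}d_j\le3\,\sigma_{j-1}\Delta+C_2\,2^{-m}\ell. \tag{4.4}$$

*Step 3: averaging two pieces.* Fix two values $w,w'$ of $W$. By duality there is a vector $y$ with

$$\|y\|=C_0\sigma_{j-1},\qquad\langle Z(w)-Z(w'),y\rangle=C_0\sigma_{j-1}\|Z(w)-Z(w')\|_K.$$

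Consider the conditional laws of $(\xi,b,G')$ given $W=w$ and given $W=w'$. Both have third marginal $\gamma$, since $G'$ is independent of $W$. Gluing them along this marginal, we realize them as $f$-triples $(\xi_+,b_+,G'')$ and $(\xi_-,b_-,G'')$ with the same Gaussian vector. For all $z$,

$$f_y(z)\ge\tfrac12\big(\langle\xi_+,z+y\rangle+b_+\big)+\tfrac12\big(\langle\xi_-,z-y\rangle+b_-\big).$$

Therefore

$$\Big(\frac{\xi_++\xi_-}2,\ \ \frac{b_++b_-+\langle\xi_+-\xi_-,y\rangle}2,\ \ G''\Big)$$

is an $f_y$-triple. Using it with the point $(w+w')/2\in K$, we get

$$\Psi_j(f_y)\ge\tfrac12\big(\alpha(w)+\alpha(w')\big)+\tfrac12\,C_0\,\sigma_{j-1}\|Z(w)-Z(w')\|_K.$$

The mean of the right-hand side at $(w,w')=(W,W')$ is $\mathbb E\alpha(W)+\frac12C_0\sigma_{j-1}\Delta$. By (4.3) and (4.4), some pair $w,w'$ therefore gives

$$\Psi_j(f_y)\ge\Psi_m(f)+\big(\tfrac12C_0-3C_1\big)\sigma_{j-1}\Delta-C_1(1+C_2)\,2^{-m}\ell.$$

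It remains to take $C_0=\max\{6C_1,\,C_1(1+C_2)\}$. □

**Proof of Theorem 4.1:** Let $m_0$ be the least non-negative integer with $C_02^{1-m_0}\le1/2$, and let $f_0=\|\cdot\|$. Take $b=0$, $a=0$, and $\xi\in K$ with $\langle\xi,G\rangle=\|G\|$. This shows that $\Psi_{m_0}(f_0)\ge\ell-C_3R$.

Apply Lemma 4.3 repeatedly. We obtain integers $m_0<m_1<\cdots$ and vectors $v_s$, $s\ge1$, with $\|v_s\|=C_0\sigma_{m_s-1}$. The functions $f_s(z)=\mathbb E\|z+\sum_{i\le s}r_iv_i\|$ satisfy

$$\Psi_{m_s}(f_s)\ge\ell-C_3R-C_0\,\ell\sum_{i\ge0}2^{-m_i}\ge\ell/2-C_3R.$$

The indices $m_s-1$ are distinct. Put $z_{m_s-1}=v_s/C_0$, and for all other $j$ let $z_j$ be any vector of norm $\sigma_j$. Write $\Lambda=\mathbb E\|\sum_jr_jz_j\|$. By Jensen's inequality, $f_s(0)\le C_0\Lambda$ and $R=\|z_0\|\le\Lambda$. Using (4.1) and letting $s\to\infty$, we get $\ell/2\le(C_0+C_3)\Lambda$. □

For the Rademacher average, one sequence can serve in both directions.

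**Corollary 4.4** *For every symmetric convex body $K$ there are vectors $x_j$ with $\|x_j\|=\sigma_j$ and*

$$c\,\ell(K^0)\le\mathbb E\Big\|\sum_jr_jx_j\Big\|\le C\,\ell(K^0).$$

**Proof:** For $n=1$ the expectation does not depend on the choice of the $x_j$. For $n\ge2$ the product of the spheres $\{\|x_j\|=\sigma_j\}$ is connected, and by (2.1) the expectation is continuous on it. In both cases its values form an interval. By Theorems 3.1 and 4.1, this interval contains a number at most $165\,\ell$ and a number at least $c\,\ell$. □

## 5 Consequences of sharpness

The definitions of type and cotype, applied to the vectors of Theorems 3.1 and 4.1, give (1.3).

**Corollary 5.1** *Let $K$ be a symmetric convex body, let $X=(\mathbb R^n,K^0)$, and let $1\le p\le2\le q<\infty$. Then*

$$\frac c{C_q(X)}\Big(\sum_j\sigma_j^q\Big)^{1/q}\le\ell(K^0)\le C\,T_p(X)\Big(\sum_j\sigma_j^p\Big)^{1/p}.$$

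We now return to the question from the introduction. For $0<\varepsilon\le1$, say that Sudakov's inequality is *$\varepsilon$-sharp at the radius $t$* if

$$N(K,tB_2^n)\ge\exp\big(\varepsilon\,(\ell(K^0)/t)^2\big).$$

Up to normalization, this is condition (3.1) of [LMPT].

**Theorem 5.2** *Let $K$ be a symmetric convex body. Assume that Sudakov's inequality is $\varepsilon$-sharp at $L\ge1$ different radii of the form $2^i$, $i\in\mathbb Z$. Then there is an orthogonal projection $P$ of rank $m\ge c\sqrt\varepsilon\,L$ such that*

$$d(PK,B_1^m)\le C/\sqrt\varepsilon.$$

*Moreover, $L\le\big(C\,C_q(X)/\sqrt\varepsilon\big)^q$ for every $2\le q<\infty$.*

**Proof:** For each of the $L$ radii $t$, let $j=j(t)\ge0$ be the largest integer with $N(K,tB_2^n)>2^{2^j-1}$. Then $t<e_{2^j}$, and

$$\sqrt\varepsilon\,\ell\le t\sqrt{\ln N(K,tB_2^n)}\le\sqrt2\,2^{j/2}\,t.$$

Let $n_j$ be the number of radii with $j(t)=j$. These radii add up to at most $2e_{2^j}$, so $n_j\sqrt\varepsilon\,\ell\le3\sigma_j$. Take the vectors of Theorem 3.1 and put $u_t=y_{j(t)}/\sigma_{j(t)}$. Then $\|u_t\|=1$ and

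$$\sum_t|\langle x,u_t\rangle|\le\beta:=495/\sqrt\varepsilon\qquad\text{for all }x\in K.$$

In particular $L^{1/q}\le C_q(X)\,\beta$, which is the last assertion.

The rest is a standard extraction (compare [AM]). Choose $x_t\in K$ with $\langle x_t,u_t\rangle=1$. Select each radius independently with probability $1/(4\beta)$. Keep a selected radius $t$ if the sum of $|\langle x_t,u_s\rangle|$ over the other selected radii $s$ is at most $1/2$. By Markov's inequality, each radius is kept with probability at least $1/(8\beta)$. So for some outcome the set $I$ of kept radii has $m\ge L/(8\beta)$ elements.

Testing against the $x_t$ for which $|a_t|$ is largest, we get

$$\tfrac12\max_{t\in I}|a_t|\le\Big\|\sum_{t\in I}a_tu_t\Big\|\le\beta\max_{t\in I}|a_t|$$

for all real $a_t$. Let $P$ be the orthogonal projection onto $E=\operatorname{span}\{u_t:t\in I\}$. Since $PK$ is the polar of $K^0\cap E$ in $E$, we have $d(PK,B_1^m)\le2\beta$. □

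For Dudley's inequality the cube takes the place of the cross-polytope.

**Theorem 5.3** *Let $K$ be a symmetric convex body with $\ell(K^0)\ge\delta\sum_j\sigma_j$ for some $\delta>0$. Put $L=\sum_j\sigma_j/\max_j\sigma_j$. Then there is an orthogonal projection $P$ of rank $m\ge c\,\delta^2L$ such that*

$$d(PK,B_\infty^m)\le C/\delta.$$

**Proof:** Let $\sigma=\max_j\sigma_j$ and $M=\lceil L\rceil\le2L$. For $1\le i\le M$, let $J_i$ be the set of $j$ with $(i-1)\sigma\le\sum_{s<j}\sigma_s<i\sigma$. These sets partition the indices, and $\sum_{j\in J_i}\sigma_j\le2\sigma$.

Take the vectors of Theorem 4.1. For any signs $\eta_j$, the vectors $v_i=(2\sigma)^{-1}\sum_{j\in J_i}\eta_jz_j$ lie in the unit ball of $X$. Averaging over the $\eta_j$, we find a choice for which

$$\mathbb E\Big\|\sum_{i\le M}r_iv_i\Big\|\ge\frac{c\,\ell}{2\sigma}\ge\frac{c\,\delta M}4.$$

Theorem 2.4 gives a subspace $E\subset X$ of dimension $m\ge c'\delta^2L$ which is $(C/\delta)$-isomorphic to $\ell_1^m$. Let $P$ be the orthogonal projection onto $E$. □

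**Remark.** One family of bodies shows that the exponents in Corollary 5.1, and the dependence on $L$ in Theorems 5.2 and 5.3, cannot be improved. Let $L\ge1$ be an integer and let $1\le s\le\infty$. On $\bigoplus_{j=0}^{L-1}\mathbb R^{2^j}$ define $K$ by

$$\|z\|=\Big\|\big(2^{-j/2}|z^{(j)}|\big)_{j<L}\Big\|_{\ell_s}.$$

We have $\frac34L^{1/s}\le\ell\le5L^{1/s}$. The lower bound follows from Jensen's inequality. The upper bound follows from $\mathbb E\max_j2^{-j/2}|g^{(j)}|\le1+\sum_j2^{-j/2}$, which holds because each $|g^{(j)}|$ has variance at most $1$.

The body $K$ contains each ball $2^{-j/2}B_2^{2^j}$, $j<L$, and lies in their product. Comparison of volumes gives $\sigma_i\ge1/2$ for $i<L$. For an upper bound on $\sigma_i$, cover the $j$-th factor, for $j\le i-5$, by at most $2^{(i-j+2)2^j}$ balls of radius $2^{-j/2}2^{j-i}$. Cover every other factor by itself. This uses at most $2^{2^i-1}$ product sets, and yields $\sigma_i\le16\sum_{j<L}2^{-|i-j|/2}$. Hence the $\ell_u$-norm of $(\sigma_i)$ is of order $L^{1/u}$ for every $1\le u\le\infty$.

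The space $X$ is an $\ell_s$-sum of Euclidean spaces. It has type $s$ if $s\le2$ and cotype $s$ if $2\le s<\infty$, with constants independent of $L$. This settles the exponents.

For $s=\infty$, Sudakov's inequality is $\frac1{150}$-sharp at $t=2^{-j/2-1}$ for every even $j<L$. For $s=1$, the hypothesis of Theorem 5.3 holds with an absolute $\delta$, and $\sum\sigma_j/\max\sigma_j$ is of order $L$. In both cases $K$ is at distance at most $\sqrt L$ from an ellipsoid. Since $d(B_1^m,B_2^m)=d(B_\infty^m,B_2^m)=\sqrt m$, a projection of $K$ within distance $D$ of $B_1^m$ or $B_\infty^m$ has rank $m\le D^2L$.

## 6 Skeletons and their $k$-diameters

The low $M^*$-estimate gives $\sqrt k\,c_{k+1}(K)\le C\ell(K^0)$, so our question can also be asked with $k$-diameters in place of entropy numbers. Here the body and its skeletons behave differently. Following [LMPT], an *absolute $t$-separated skeleton* of $K$ is the absolute convex hull of a maximal $t$-separated subset of $K$. For $t\ge2e_k$ such a subset has at most $2^{k-1}$ points.

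**Theorem 6.1** *Let $K$ be a symmetric convex body. For each $j\ge0$, let $T_j$ be the absolute convex hull of a non-empty set $S_j\subset K$ of at most $2^{2^j-1}$ points; for instance, $T_j$ may be an absolute $2e_{2^j}$-separated skeleton of $K$. Then there are vectors $y_j$ with*

$$\|y_j\|=2^{j/2}c_{2^j+1}(T_j)\qquad\text{and}\qquad\max_\pm\Big\|\sum_j\pm y_j\Big\|\le95\,\ell(K^0).$$

*In particular, for $2\le q<\infty$,*

$$\Big(\sum_j\big(2^{j/2}c_{2^j+1}(T_j)\big)^q\Big)^{1/q}\le95\,C_q(X)\,\ell(K^0). \tag{6.1}$$

**Proof:** Let $j\ge5$, $k=2^j$, $\rho=c_{k+1}(T_j)/2$ and $a_j=\rho\sqrt k/4$. We check (3.1), which is trivial if $\rho=0$. Otherwise, consider

$$h(z)=\max\{\langle x,z\rangle:x\in T_j\cap\rho B_2^n\}.$$

This function is $\rho$-Lipschitz, and $h(z)\le\max_{s\in S_j}|\langle s,z\rangle|$. By Theorem 2.5, $\mathbb Eh(g)\ge\frac34\rho\sqrt k$. Gaussian concentration gives $\gamma\{h<a_j\}\le e^{-k/8}$, and (3.1) follows.

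Multiply the vectors of Proposition 3.3 by $8$. For $j\le4$ take any vectors of the required norms. As in Theorem 3.1, these contribute at most $15\,\ell$. □

**Remark.** Theorem 6.1 fails, with any absolute constant, if the $T_j$ are replaced by $K$. Let $K=B_2^n+n^{1/4}B_{4/3}^n$, so that $\|z\|=|z|+n^{1/4}\|z\|_4$. Then $\ell\le3\sqrt n$ and $C_4(X)\le C$.

Let $\sqrt n\le k\le n/2$, let $E$ be a subspace of codimension $k$, and let $Q$ be the orthogonal projection onto $E^\perp$. Some coordinate unit vector $u$ has $|Qu|^2\le k/n$. The vector $x=\sqrt{n/k}\,(u-Qu)$ lies in $K\cap E$, and $|x|^2\ge n/k-1$. Hence

$$\sqrt k\,c_{k+1}(K)\ge\sqrt{n/2}\ge\ell/5$$

throughout this range of $k$. For large $n$ and $q=4$, the left-hand side of (6.1), with $K$ in place of $T_j$, is therefore at least $c(\ln n)^{1/4}\ell$.
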